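\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Optimal Rates for the Variational Stationarity Measure of Nonconvex Stochastic Optimization in Non-Euclidean Norms and under Arbitrary Moduli of Smoothness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Adam-type algorithms make the average of $\E\ip{\bm x_k-\bm u}{\nabla f(\bm x_k)}$ at most $\mathcal O(1/\sqrt n)$ for every feasible $\bm u$, even if $f$ is nonconvex. We ask for the best possible rate of this measure. For every norm, every compact convex feasible set, and every modulus of continuity $\omega$ of $\nabla f$, we attain the rate $\rho_n(\sigma+\omega(r_n))$ up to an absolute constant. Here $\rho_n$ is the optimal average regret of online linear optimization on the set, $\sigma$ is the noise level, and $n r_n\omega(r_n)$ is the initial optimality gap. For large $n$, the rate is optimal among randomized methods on high-dimensional $\ell_p$ balls with $1<p<\infty$. On cubes with exact gradients, it is optimal up to a logarithm. For exact $\nu$-H\"older gradients, the optimal exponent is $1/q+\nu/(1+\nu)$, where $q=\max\{2,p\}$. For general vector fields, the exponent cannot exceed $(1+\nu)/q$. Gradients of arbitrary nonconvex functions are therefore strictly easier than general vector fields, except when $\nu=1$ and $p\le2$.

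\section{Introduction}\label{sec:1}

To train a neural network, one minimizes a nonconvex loss $f$ over a set $X$ using noisy gradients. Adam \cite{adam} and AMSGrad \cite{reddi} were first studied through their regret on convex losses; see also \cite{alacaoglu}. Iiduka \cite{iiduka} analyzed a family of such algorithms without convexity by means of the quantity
\begin{align}\label{measure}
\sup_{\bm u\in X}\ \frac1n\sum_{k=1}^n\E\ip{\bm x_k-\bm u}{\nabla f(\bm x_k)},
\end{align}
which we call the {\em variational stationarity measure}. He obtained the rate $\mathcal O(1/\sqrt n)$ when $f$ is continuously differentiable and $X$ is bounded in each coordinate \cite[Theorem 3.2]{iiduka}. The same type of quantity appears as the residual of an accuracy certificate \cite{nor} and as the error of an expected variational inequality \cite{evi}.

The proof of this rate uses neither the continuity of $\nabla f$ nor the fact that $\nabla f$ is a gradient. It is natural to ask how much these two properties are worth, and how the answer depends on the shape of $X$.

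Continuity alone helps. For an exact $\nu$-H\"older vector field in Euclidean space, the analysis of Mirror-Prox \cite{nem04} bounds \eqref{measure} by $\mathcal O(n^{-(1+\nu)/2})$ without using monotonicity. Gradient structure is known to give acceleration for quasar-convex functions, for which $\ip{\bm x-\bm x^\star}{\nabla f(\bm x)}$ dominates a multiple of $f(\bm x)-f(\bm x^\star)$ at a minimizer $\bm x^\star$ \cite{hss,ww,gh}. There are extensions to non-Euclidean norms and H\"older gradients \cite{llk}, and to constraints \cite{mr}. These results assume a favorable landscape, whereas \eqref{measure} is defined for all differentiable functions.

Our first contribution is an algorithm with
\begin{align}\label{main}
\text{measure}\ \le\ 170\,\rho_n(X)\,\bigl(\sigma+\omega(r_n)\bigr),
\qquad\text{where } r_n\,\omega(r_n)=\frac{\Delta}{n},
\end{align}
for every norm and every compact convex $X$ (Theorem \ref{thm:1}). The symbols are defined in Section \ref{sec:2}. The first factor depends only on the geometry, and the second only on the function and the oracle. The algorithm uses one stochastic gradient per iteration and no function values. In Euclidean space it can be run with the matrices of \cite{iiduka} (Proposition \ref{prop:1}).

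Our second contribution is a lower bound showing that \eqref{main} is optimal on $\ell_p$ balls for every modulus $\omega$ (Theorem \ref{thm:2}). Our third is a lower bound for vector fields that need not be gradients (Theorem \ref{thm:3}). It shows that the gain in \eqref{main} comes from the existence of $f$.

Section \ref{sec:2} formulates the problem. Sections \ref{sec:3} and \ref{sec:4} state the upper and lower bounds and relate them to earlier work. Section \ref{sec:5} concludes, and Section \ref{sec:6} contains the proofs.

\section{Variational Stationarity Problem}\label{sec:2}

\begin{table}[htbp]
\centering
\caption{Notation}
\begin{tabular}{c||l}\hline
Symbol & Meaning\\ \hline
$\|\cdot\|$, $\|\cdot\|_*$ & An arbitrary norm on $\R^d$ and its dual norm\\
$p'$ & The conjugate exponent of $p$\\
$h_X$ & The support function, $h_X(\bm w):=\max_{\bm x\in X}\ip{\bm w}{\bm x}$\\
$P_X$, $P_{X,\mathsf H}$ & Projections onto $X$ for $\|\cdot\|_2$ and for $\|\bm x\|_{\mathsf H}^2:=\ip{\bm x}{\mathsf H\bm x}$\\
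$\epsilon_1,\epsilon_2,\ldots$ & Independent uniform random signs\\ \hline
\end{tabular}
\end{table}

A {\em modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. We assume the following.
\begin{enumerate}
\item[(A1)] $X\subset\R^d$ is compact and convex, with diameter $D>0$ in $\|\cdot\|$.
\item[(A2)] $f\colon\R^d\to\R$ is continuously differentiable, and $\|\nabla f(\bm x)-\nabla f(\bm y)\|_*\le\omega(\|\bm x-\bm y\|)$ on $X$ for a modulus $\omega$.
\item[(A3)] A point $\bm x_0\in X$ with $f(\bm x_0)-\min_Xf\le\Delta$ is given, where $0<\Delta\le D\omega(D)$.
\end{enumerate}
Every continuously differentiable $f$ satisfies (A2) for some $\omega$. The choice $\Delta=D\omega(D)$ costs only one exact gradient. Indeed, if $\bm y\in X$ and $\bm x_0$ minimizes $\ip{\nabla f(\bm y)}{\cdot}$ over $X$, then (A2) and the mean value theorem give $f(\bm x_0)-\min_Xf\le D\omega(D)$.

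Access to $f$ is through an oracle with the following properties.
\begin{enumerate}
\item[(C1)] The $k$th query $\bm x_k\in X$ returns $\G(\bm x_k,\bm\xi_k)$. The samples $\bm\xi_k$ are independent copies of $\bm\xi$ and are independent of the method's own randomness.
\item[(C2)] $\E[\G(\bm x,\bm\xi)]=\nabla f(\bm x)$ on $X$.
\item[(C3)] $\E\|\G(\bm x,\bm\xi)-\nabla f(\bm x)\|_*^2\le\sigma^2$ on $X$.
\end{enumerate}
An {\em $n$-query method} chooses $n$ queries and an output $\hat{\bm x}$ in $X$. Each is a measurable function of a random seed and the preceding answers.

\medskip\noindent{\bf Problem:} Find an $n$-query method that minimizes the worst case of
\[
V(\hat{\bm x}):=\sup_{\bm u\in X}\E\ip{\hat{\bm x}-\bm u}{\nabla f(\hat{\bm x})}.
\]
If $\hat{\bm x}$ is drawn uniformly from $\bm x_1,\ldots,\bm x_n$, then $V(\hat{\bm x})$ equals \eqref{measure}. For convex $f$, it bounds $\E f(\hat{\bm x})-\min_Xf$. In general it is weaker than stationarity: for $f(x)=-x^2$ on $[-1,1]$, the uniform distribution on $\pm1/2$ has $V<0$.

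Two numbers determine our rates. The first is the positive solution $r_n$ of $r\omega(r)=\Delta/n$. The second is the sequential Rademacher complexity
\[
\rho_n(X):=\frac1n\sup\E\,h_X\Bigl(\sum_{k=1}^n\epsilon_k\bm g_k\Bigr),
\]
where the supremum is over all $\bm g_k=\bm g_k(\epsilon_1,\ldots,\epsilon_{k-1})$ with $\|\bm g_k\|_*\le1$. Up to a factor of $2$, this is the minimax average regret on $X$ against linear losses of dual norm at most one \cite{rst}.

\section{Proposed Algorithm}\label{sec:3}

Let $\rho\ge D/(4\sqrt n)$. We call a convex function $\Phi\colon\R^d\to\R$ an {\em $(n,\rho)$-potential} if
\begin{enumerate}
\item[(P1)] $h_X\le\Phi\le h_X+n\rho$ and $\bm x_0\in\partial\Phi(\bm0)$;
\item[(P2)] $\Phi(\bm w+\bm g)\le\Phi(\bm w)+\ip{\bm g}{\bm z}+4\rho(1+\|\bm g\|_*^2)$ for all $\bm w,\bm g$ and all $\bm z\in\partial\Phi(\bm w)$.
\end{enumerate}
By (P1), every subgradient $\bm z$ of $\Phi$ satisfies $\ip{\cdot}{\bm z}\le h_X$, and so lies in $X$. For the Euclidean norm and any $\rho\ge D/(4\sqrt n)$, an example is
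\begin{align}\label{euclid}
\Phi(\bm w)=n\rho+\max_{\bm z\in X}\Bigl\{\ip{\bm w}{\bm z}-\frac{\|\bm z-\bm x_0\|_2^2}{16\rho}\Bigr\},
\qquad\nabla\Phi(\bm w)=P_X(\bm x_0+8\rho\bm w).
\end{align}

\begin{algorithm}
\caption{Dual averaging with random momentum on the iterates}\label{algo:1}
\begin{algorithmic}[1]
\REQUIRE $\alpha>0$, $\tau\in(0,1]$, an $(n,\rho)$-potential $\Phi$
\STATE $\bm z_1:=\bm x_0$, $\bar{\bm z}_0:=\bm x_0$, $\bm w_1:=\bm0$
\FOR{$k=1,\ldots,n$}
\STATE Draw an independent exponential variable $\theta_k$ of mean $1$, and set $\beta_k:=e^{-\tau\theta_k}$
\STATE $\bar{\bm z}_k:=\beta_k\bar{\bm z}_{k-1}+(1-\beta_k)\bm z_k$
\STATE $\bm x_k:=(1-\tau)\bar{\bm z}_k+\tau\bm z_k$ and $\G_k:=\G(\bm x_k,\bm\xi_k)$
\STATE $\bm w_{k+1}:=\bm w_k-\alpha\G_k$, and $\bm z_{k+1}:=$ the element of $\partial\Phi(\bm w_{k+1})$ of least $\ell_2$ norm
\ENDFOR
\end{algorithmic}
\end{algorithm}

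\subsection{Convergence rate in an arbitrary norm}

We use the constant parameters
\begin{align}\label{rates}
\alpha:=\frac1{8\omega(r_n)+\sigma},\qquad\tau:=\frac{r_n}{4\rho}.
\end{align}
Lemma \ref{lem:1} shows that $\tau\le1$.

\begin{thm}\label{thm:1}
Assume (A1)--(A3) and (C1)--(C3). For any $(n,\rho)$-potential, Algorithm \ref{algo:1} with \eqref{rates} satisfies
\begin{align}\label{upper}
\E\Bigl[\max_{\bm u\in X}\frac1n\sum_{k=1}^n\ip{\bm x_k-\bm u}{\nabla f(\bm x_k)}\Bigr]
\le\rho\,\bigl(85\,\omega(r_n)+22\,\sigma\bigr).
\end{align}
An $(n,\rho)$-potential with $\rho=2\rho_n(X)$ always exists. In particular, \eqref{main} holds.
\end{thm}

The maximum in \eqref{upper} is inside the expectation, so the left-hand side dominates \eqref{measure}. Since $r_n\to0$, the Euclidean rate with exact gradients is $o(1/\sqrt n)$ for every continuously differentiable $f$.

\subsection{Convergence rate with Adam-type matrices}

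Let the norm be Euclidean, and let $D_\infty$ be the $\ell_\infty$ diameter of $X$. Let $\mathsf H_k=\mathsf{diag}(h_{k,i})$ be determined by the history up to and including $\G_k$. Suppose that there are constants $\underline h$ and $B_i$ with
\begin{align}\label{H}
0<\underline h\le h_{k,i}\le h_{k+1,i},\qquad\E[h_{k,i}]\le B_i.
\end{align}
For bounded stochastic gradients, the Adam-type and AMSGrad matrices of \cite{iiduka} satisfy \eqref{H} once the usual positive constant is added to their diagonals.

\begin{prop}\label{prop:1}
Assume (A1)--(A3), (C1)--(C3), and \eqref{H}. Put
$\rho:=\frac{D_\infty}4\bigl(\sum_iB_i/(\underline hn)\bigr)^{1/2}$. Use \eqref{rates}, and replace step 6 of Algorithm \ref{algo:1} by
\[
\bm z_{k+1}:=P_{X,\mathsf H_k}\bigl(\bm z_k-8\rho\underline h\alpha\,\mathsf H_k^{-1}\G_k\bigr).
\]
Then \eqref{upper} holds.
\end{prop}

\section{Lower Bounds}\label{sec:4}

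In this section, $1<p\le\infty$, the norm is $\|\cdot\|_p$, $X$ is the ball of radius $R$ about $\bm x_0=\bm0$, and $q:=\max\{2,p\}$. Put $\Lambda:=qp'$ for $p<\infty$ and $\Lambda:=2+\ln(n+1)$ for $p=\infty$. The letter $c$ denotes a positive absolute constant.

\subsection{Gradient fields}

\begin{thm}\label{thm:2}
Fix $p,n,R,\sigma$, a modulus $\omega$, and $0<\Delta\le2R\,\omega(2R)$. For all sufficiently large $d$ and every $n$-query method, there is an instance satisfying (A1)--(A3) and (C1)--(C3) on which
\[
V(\hat{\bm x})\ge\frac c\Lambda\min\Bigl\{\Delta,\ \frac{R(\sigma+\omega(r_n))}{n^{1/q}}\Bigr\}.
\]
When $\sigma=0$, this remains true if the oracle also returns the value of $f$.
\end{thm}

Lemma \ref{lem:1} gives $\rho_n(X)\le\sqrt{p'}Rn^{-1/q}$. Theorems \ref{thm:1} and \ref{thm:2} therefore yield the following.

\begin{cor}\label{cor:1}
Let $1<p<\infty$, and suppose that $R(\sigma+\omega(r_n))n^{-1/q}\le\Delta$, which holds for all large $n$. In sufficiently high dimension, the minimax value of $V$ is
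\[
\frac{R\,(\sigma+\omega(r_n))}{n^{1/q}}
\]
up to factors depending only on $p$. For $\omega(t)=Lt^\nu$ with $\nu\in(0,1]$, this equals
\[
\frac{R\,L^{1/(1+\nu)}\Delta^{\nu/(1+\nu)}}{n^{1/q+\nu/(1+\nu)}}+\frac{R\sigma}{n^{1/q}}.
\]
\end{cor}

\subsection{General vector fields}

\begin{thm}\label{thm:3}
Fix $p,n,R$, and a modulus $\omega$. For all sufficiently large $d$ and every method making $n$ exact queries to a vector field, there is a field $W\colon X\to\R^d$ with $\|W(\bm x)-W(\bm y)\|_*\le\omega(\|\bm x-\bm y\|)$ on which
\[
\sup_{\bm u\in X}\E\ip{\hat{\bm x}-\bm u}{W(\hat{\bm x})}\ge\frac c\Lambda\,\frac R{n^{1/q}}\,\omega\Bigl(\frac R{n^{1/q}}\Bigr).
\]
\end{thm}

For $\omega(t)=Lt^\nu$, the exponent for general fields is thus at most $1/q+\nu/q$. The exponent for gradients is $1/q+\nu/(1+\nu)$, which is larger whenever $1+\nu<q$. This gain needs no extra assumption on $f$, because (A3) with $\Delta=D\omega(D)$ costs one query. Table \ref{tab:2} gives examples.

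\begin{table}[htbp]
\centering
\caption{Exponent $a$ in the rate $n^{-a}$ with exact oracles (up to a logarithm for $p=\infty$)}\label{tab:2}
\begin{tabular}{l||c|c|c|c}\hline
$(p,\nu)$ & $(2,1/2)$ & $(2,1)$ & $(4,1)$ & $(\infty,1)$\\ \hline
Guarantee in \cite{iiduka} & $1/2$ & $1/2$ & -- & --\\
Limit for general fields & $3/4$ & $1$ & $1/2$ & $0$\\
Optimum for nonconvex gradients & $5/6$ & $1$ & $3/4$ & $1/2$\\ \hline
\end{tabular}
\end{table}

\subsection{Comparison with existing results}

First we compare $V$ with actual stationarity, measured by $\mathrm{gap}(\bm x):=\max_{\bm u\in X}\ip{\bm x-\bm u}{\nabla f(\bm x)}$. With exact gradients, a Frank--Wolfe step with weight $r_n/D$ decreases $f$ by at least $(r_n/D)\,\mathrm{gap}(\bm x)-r_n\omega(r_n)$. The average gap over $n$ steps is therefore at most $2D\omega(r_n)$; compare \cite{lj}. On $\ell_p$ balls, the optimal value of $V$ is smaller than this guarantee by a factor of order $n^{1/q}$. On cubes, Theorem \ref{thm:2} and $V(\hat{\bm x})\le\E\,\mathrm{gap}(\hat{\bm x})$ show that the two criteria have the same minimax rate up to a logarithm.

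The closest upper bounds are those for quasar-convex minimization cited in Section \ref{sec:1}. Among them, \cite{mr} treats general convex constraints. It uses the Euclidean norm, exact Lipschitz gradients, and function values, and it loses logarithmic factors. Algorithm \ref{algo:1} borrows several ideas. Exponential waiting times come from continuized acceleration \cite{even}. Their use as a substitute for convexity is due to \cite{ww} and, in another form, \cite{zc}. The query point has the schedule-free form of \cite{defazio}, and step 6 is dual averaging \cite{nesterov}. The potential adapts the martingale construction of Pisier \cite{pisier}, which was applied to mirror descent in \cite{sst}.

The closest lower bound is that of \cite{hss}, for deterministic methods and Euclidean Lipschitz gradients. It follows \cite{cdhs} in adding a separable nonconvex term to a quadratic chain. We replace the quadratic chain by a smoothed maximum over pairs of coordinates. Its gradient is bounded, and this is what allows an arbitrary modulus. Local smoothing in $\ell_p$ comes from the convex lower bounds of \cite{gn}, and random hidden directions in $\ell_p$ were used in \cite{dg}. The lower bound for the term in $\sigma$ is classical \cite{ny}.

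\section{Conclusion}\label{sec:5}

In every norm and on every compact convex set, the variational stationarity measure can be reduced to a constant times $\rho_n(X)(\sigma+\omega(r_n))$. On high-dimensional $\ell_p$ balls with $1<p<\infty$, this is the minimax rate for every modulus once $n$ is large.

These results concern oracle complexity. The parameters \eqref{rates} depend on $n$, $\Delta$, $\omega$, and $\sigma$, and we do not claim that the general potential can be computed efficiently. The lower bounds do not cover $p=1$, and they leave a logarithmic gap for $p=\infty$.

\section{Proofs of Theorems \ref{thm:1}, \ref{thm:2}, and \ref{thm:3} and Proposition \ref{prop:1}}\label{sec:6}

Concavity and monotonicity give, for $r>0$ and $t\ge0$,
\begin{align}\label{concave}
\omega(r)\min\{1,t/r\}\le\omega(t)\le\omega(r)\max\{1,t/r\}.
\end{align}
We also use the standard fact that, for $2\le s<\infty$, the gradient of $\frac12\|\cdot\|_s^2$ is $(s-1)$-Lipschitz from $\ell_s$ to $\ell_{s'}$ (see \cite{bcl}).

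\subsection{Upper bounds}

\begin{lem}\label{lem:1}
We have $r_n\le D/\sqrt n\le4\rho_n(X)$. For the ball of Section \ref{sec:4}, $\rho_n(X)\le\sqrt{p'}Rn^{-1/q}$.
\end{lem}

\begin{proof}
By (A3), $r_n\le D$. Then \eqref{concave} gives $r_n^2\omega(D)/D\le r_n\omega(r_n)\le D\omega(D)/n$, which is the first inequality. For the second, let all $\bm g_k$ equal a dual unit vector $\bm g$ with $h_X(\bm g)+h_X(-\bm g)=D$. This gives $n\rho_n(X)\ge\frac D2\E|\sum_k\epsilon_k|\ge\frac D2\sqrt{n/3}$.

For the ball, $h_X=R\|\cdot\|_{p'}$. If $p'\le2$, apply $\E|a+\epsilon b|^{p'}\le|a|^{p'}+|b|^{p'}$ in each coordinate to obtain $\E\|\sum_k\epsilon_k\bm g_k\|_{p'}^{p'}\le n$. If $p'>2$, the smoothness of the squared norm gives $\E\|\sum_k\epsilon_k\bm g_k\|_{p'}^2\le(p'-1)n$. Jensen's inequality finishes both cases.
\end{proof}

\begin{lem}\label{lem:2}
There is an $(n,\rho)$-potential with $\rho=2\rho_n(X)$.
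\end{lem}

\begin{proof}
Translating $X$ leaves $\rho_n(X)$ unchanged and adds a linear function to $h_X$ and $\Phi$. We may thus assume $\bm x_0=\bm0$. Let $Y:=X-X\supset X$. Since $h_Y(\bm w)=h_X(\bm w)+h_X(-\bm w)$, we have $\rho_n(Y)\le\rho$. Define
\[
\Phi_0(\bm w):=\sup\E\Bigl[h_Y\Bigl(\bm w+\sum_{k=1}^M\epsilon_k\bm g_k\Bigr)-2\rho\sum_{k=1}^M(1+\|\bm g_k\|_*^2)\Bigr].
\]
The supremum is over bounded stopping times $M\ge0$ and predictable vectors $\bm g_k$ of any size. The function $\Phi_0$ is convex and even, and $\Phi_0\ge h_Y$.

We claim that $\Phi_0\le h_Y+n\rho$. Fix $M$ and $(\bm g_k)$, and let $m_k:=\lfloor\|\bm g_k\|_*\rfloor+1$. Generate $\epsilon_k$ by running a fresh simple random walk from $0$ until it reaches $\pm m_k$, and taking the sign of the endpoint. This takes $m_k^2\le2(1+\|\bm g_k\|_*^2)$ steps in conditional expectation. Attach the vector $\bm g_k/m_k$ to each of these steps.

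Then $\bm S:=\sum_{k\le M}\epsilon_k\bm g_k$ is a sum of $T$ independent signs times predictable vectors of dual norm at most one. Here $T$ is a stopping time with $\E T\le2\E\sum_{k\le M}(1+\|\bm g_k\|_*^2)$. Split the steps into consecutive blocks of length $n$, using zero vectors after time $T$. Subadditivity of $h_Y$, and the definition of $\rho_n(Y)$ applied conditionally to each block, give
\[
\E h_Y(\bm S)\le n\rho\sum_{j\ge0}\Pr(T>jn)\le n\rho+\rho\,\E T.
\]
Together with $h_Y(\bm w+\bm S)\le h_Y(\bm w)+h_Y(\bm S)$, this proves the claim.

Starting with $\bm g_1=\bm g$ and continuing with nearly optimal choices for $\bm w\pm\bm g$ shows that
\begin{align}\label{mid}
\Phi_0(\bm w+\bm g)+\Phi_0(\bm w-\bm g)\le2\Phi_0(\bm w)+4\rho(1+\|\bm g\|_*^2).
\end{align}

Now define the convex function $\Phi(\bm w):=\inf_{\bm v}\{\Phi_0(\bm v)+h_X(\bm w-\bm v)\}$. From $\Phi_0\ge h_X$ we get $\Phi\ge h_X$, and taking $\bm v=\bm0$ gives $\Phi\le h_X+n\rho$. Since $\Phi_0$ is even and convex and $h_X\ge0$, we have $\Phi(\bm w)\ge\Phi_0(\bm0)\ge\Phi(\bm0)$. This proves (P1).

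Since $\Phi(\bm w\pm\bm g)\le\Phi_0(\bm v\pm\bm g)+h_X(\bm w-\bm v)$ for every $\bm v$, the function $\Phi$ also satisfies \eqref{mid}. Inserting $\Phi(\bm w-\bm g)\ge\Phi(\bm w)-\ip{\bm g}{\bm z}$ gives (P2).
\end{proof}

From now on, $r:=r_n$ and $\Gamma:=\omega(r_n)$, so that $\Delta=nr\Gamma$. In this subsection, $d_k:=\|\bm z_{k+1}-\bm z_k\|$ and $Z:=\sum_{k=1}^n\E d_k^2$.

\begin{lem}\label{lem:3}
Suppose that step 6 is any rule choosing $\bm z_{k+1}\in X$ from the history up to $\G_k$, and let $\tau=r/(4\rho)\le1$. Then
\[
\sum_{k=1}^n\E\ip{\bm x_k-\bm z_{k+1}}{\nabla f(\bm x_k)}\le5n\rho\Gamma+\frac\Gamma{4\rho}Z.
\]
\end{lem}

\begin{proof}
Let $\bm y_k:=(1-\tau)\bar{\bm z}_{k-1}+\tau\bm z_k\in X$. Then $\bm y_1=\bm x_0$, and
\[
\bm x_k=\bm z_k+e^{-\tau\theta_k}(\bm y_k-\bm z_k),\qquad
\bm y_{k+1}=\bm x_k+\tau(\bm z_{k+1}-\bm z_k).
\]
Condition on the history before $\theta_k$, and put $\varphi(\theta):=f(\bm z_k+e^{-\tau\theta}(\bm y_k-\bm z_k))$. Integration by parts against $e^{-\theta}$ gives $\E\varphi'(\theta_k)=\E\varphi(\theta_k)-\varphi(0)$. That is,
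\[
\tau\,\E\ip{\bm x_k-\bm z_k}{\nabla f(\bm x_k)}=\E[f(\bm y_k)-f(\bm x_k)].
\]
By (A2),
\[
\tau\ip{\bm z_k-\bm z_{k+1}}{\nabla f(\bm x_k)}\le f(\bm x_k)-f(\bm y_{k+1})+\tau d_k\,\omega(\tau d_k).
\]
Adding these relations and telescoping bounds the sum in the lemma by $\Delta/\tau+\sum_k\E[d_k\omega(\tau d_k)]$. Finally, $\Delta/\tau=4n\rho\Gamma$, and \eqref{concave} gives
\[
d_k\,\omega(\tau d_k)\le\Gamma\max\Bigl\{d_k,\frac{d_k^2}{4\rho}\Bigr\}\le\Gamma\Bigl(\rho+\frac{d_k^2}{4\rho}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
We have $\bm z_k\in\partial\Phi(\bm w_k)$ for all $k\ge1$. For every $\bm g$, convexity and (P2) give
\[
\Phi(\bm w_{k+1})+\ip{\alpha\G_k+\bm g}{\bm z_{k+1}}\le\Phi(\bm w_k+\bm g)
\le\Phi(\bm w_k)+\ip{\bm g}{\bm z_k}+4\rho(1+\|\bm g\|_*^2).
\]
Optimizing over $\bm g$ yields
\[
\alpha\ip{\G_k}{\bm z_{k+1}}\le\Phi(\bm w_k)-\Phi(\bm w_{k+1})+4\rho-\frac{d_k^2}{16\rho}.
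\]
Sum over $k$, and use $\Phi(\bm0)\le n\rho$ and $\Phi(\bm w_{n+1})\ge h_X(-\alpha\sum_k\G_k)$. We obtain
\begin{align}\label{leader}
\E\max_{\bm u\in X}\sum_{k=1}^n\ip{\G_k}{\bm z_{k+1}-\bm u}\le\frac{5n\rho}\alpha-\frac Z{16\alpha\rho}.
\end{align}

Let $\bm\zeta_k:=\G_k-\nabla f(\bm x_k)$. These vectors are martingale differences, and $\E\ip{\bm\zeta_k}{\bm z_k}=0$. Young's inequality gives
\begin{align}\label{young}
\sum_{k=1}^n\E\ip{\bm\zeta_k}{\bm z_k-\bm z_{k+1}}\le\frac Z{32\alpha\rho}+8n\alpha\rho\sigma^2.
\end{align}
Applying (P2) successively to the partial sums of $\alpha\bm\zeta_k$ gives
\begin{align}\label{noise}
\E\,h_X\Bigl(\sum_{k=1}^n\bm\zeta_k\Bigr)\le\frac1\alpha\E\,\Phi\Bigl(\alpha\sum_{k=1}^n\bm\zeta_k\Bigr)\le\frac{5n\rho}\alpha+4n\alpha\rho\sigma^2.
\end{align}

Now decompose
\begin{align*}
\ip{\bm x_k-\bm u}{\nabla f(\bm x_k)}
&=\ip{\bm x_k-\bm z_{k+1}}{\nabla f(\bm x_k)}+\ip{\G_k}{\bm z_{k+1}-\bm u}\\
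&\quad+\ip{\bm\zeta_k}{\bm z_k-\bm z_{k+1}}-\ip{\bm\zeta_k}{\bm z_k}+\ip{\bm\zeta_k}{\bm u},
\end{align*}
and apply Lemma \ref{lem:3} and \eqref{leader}--\eqref{noise}. The total coefficient of $Z$ is $\Gamma/(4\rho)-1/(32\alpha\rho)\le0$. Hence the left-hand side of \eqref{upper} is at most
\[
\rho\,(5\Gamma+10/\alpha+12\alpha\sigma^2)\le\rho\,(85\Gamma+22\sigma).
\]
The existence statement is Lemma \ref{lem:2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:1}]
Since $B_i\ge\underline h$ and $\sqrt d\,D_\infty\ge D$, we have $\rho\ge D/(4\sqrt n)$. Thus Lemma \ref{lem:3} and \eqref{young} apply, and so does \eqref{noise} with the potential \eqref{euclid}. Only \eqref{leader} remains to be checked.

The optimality condition of the projection gives, for $\bm u\in X$,
\[
16\rho\underline h\alpha\ip{\G_k}{\bm z_{k+1}-\bm u}
\le\|\bm z_k-\bm u\|_{\mathsf H_k}^2-\|\bm z_{k+1}-\bm u\|_{\mathsf H_k}^2-\underline h\,d_k^2.
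\]
Because $h_{k,i}$ is nondecreasing in $k$, the differences of squared norms sum to at most $D_\infty^2\sum_ih_{n,i}$ for every $\bm u$. The expectation of this bound is at most $16n\rho^2\underline h$. This implies \eqref{leader}.
\end{proof}

\subsection{Lower bounds}

Let $N:=n+1$. Put $s:=q$ for $p<\infty$ and $s:=2+\ln N$ for $p=\infty$. Then $sp'=\Lambda$ and $N^{1/s}\le3n^{1/q}$.

We use the following smoothing. Let $\psi$ be convex and $\ell$-Lipschitz in $\ell_s^N$, and let
\begin{align}\label{env}
S(\bm y):=\min_{\bm v}\bigl\{\psi(\bm v)+\|\bm y-\bm v\|_s^2/(2\mu)\bigr\}.
\end{align}
Then $S$ is convex and $\ell$-Lipschitz. The optimality condition shows that the minimizer satisfies $\|\bm y-\bm v\|_s\le\mu\ell$. Keeping this $\bm v$ fixed gives an upper bound on $S$ that is tight at $\bm y$ and has an $(s-1)/\mu$-Lipschitz gradient. Hence the convex function $S$ is differentiable, and $\nabla S$ is $(s-1)/\mu$-Lipschitz from $\ell_s$ to $\ell_{s'}$.

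Fix $\eta\in(0,1/16]$. For $\bm y\in\R^N$, with the convention $y_0:=1$, define
\[
\psi_k(\bm y):=\max_{0\le i\le j\le k}\{y_i-y_j-\eta(j-i)\}\qquad(1\le k\le N).
\]
Each $\psi_k$ is convex, nonnegative, and $2$-Lipschitz in $\ell_\infty$, hence also in $\ell_s$. Let $S_k$ be its smoothing \eqref{env} with $\mu=\eta/16$. The minimizer is within $\eta/8$ of $\bm y$, so
\begin{align}\label{sandwich}
\max\{0,\psi_k-\eta/4\}\le S_k\le\psi_k.
\end{align}

Let $b\colon\R\to[0,1]$ be the continuous function that equals $1$ on $[1/4,1/2]$, vanishes outside $[1/8,5/8]$, and is linear on the two remaining intervals. It is $8$-Lipschitz. Put $\Upsilon(t):=\int_t^\infty b\in[0,1/2]$ and
\[
F_k(\bm y):=S_k(\bm y)+\eta\sum_{i=1}^k\Upsilon(y_i)+\eta(N-k)\Upsilon(0),\qquad F:=F_N.
\]
The functions $S_k$ and $F_k$ depend only on $y_1,\ldots,y_k$.

\begin{lem}\label{lem:4}
The function $F$ has the following properties.
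\begin{enumerate}
\item[(i)] $F\ge0$ and $F(\bm0)\le1+\eta N/2$.
\item[(ii)] If $\|\bm y-\bm y'\|_s\le t$, then
\[
\|\nabla F(\bm y)-\nabla F(\bm y')\|_{s'}\le\min\{4,16st/\eta\}+\eta N\min\{1,8N^{-2/s}t\}.
\]
\item[(iii)] If $|y_j|\le\eta/4$ for all $j\ge k$, then $S_N=S_k$ and $F=F_k$ near $\bm y$.
\item[(iv)] Let $\|\bm y^\star-\bm1\|_\infty\le\eta/2$. Then $\ip{\bm y-\bm y^\star}{\nabla F(\bm y)}$ is nonnegative for all $\bm y$, and it is at least $1/32$ if $y_N<1/4$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from \eqref{sandwich} and $\psi_N(\bm0)\le1$. In (ii), the first term bounds the change in $\nabla S_N$. The second bounds the change in the gradient of the separable part, because $0\le b\le1$ and $\|\cdot\|_{s'}\le N^{1-2/s}\|\cdot\|_s$.

For (iii), suppose that $|v_j|<\eta/2$ for all $j\ge k$, and consider a pair $(i,j)$ with $j>k$. If $i\le k$, its value at $\bm v$ is smaller than that of $(i,k)$. If $i>k$, its value is at most $0$. Hence $\psi_N(\bm v)=\psi_k(\bm v)$. This applies to every $\bm v$ within $\eta/8$ of a point sufficiently near $\bm y$, so $S_N=S_k$ near $\bm y$. Moreover, $\Upsilon$ is constant on $(-\infty,1/8]$, so $F=F_k$ there too.

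For (iv), note that $\psi_N(\bm y^\star)=0$, so $S_N(\bm y^\star)=0$. By convexity,
\begin{align}\label{convexpart}
\ip{\bm y-\bm y^\star}{\nabla S_N(\bm y)}\ge S_N(\bm y)\ge0.
\end{align}
Also, $y_i^\star-y_i\ge1/4$ whenever $b(y_i)>0$. Let $B(\bm y)$ be the number of indices $i\ge1$ with $y_i\in[1/4,1/2]$. Then
\[
\ip{\bm y-\bm y^\star}{\nabla F(\bm y)}\ge S_N(\bm y)+\eta B(\bm y)/4\ge0.
\]
Suppose that $y_N<1/4$. Let $j$ be the first index with $y_j<1/4$. Let $i$ be the last index before $j$ with $y_i>1/2$, which exists because $y_0=1$. Then $B(\bm y)\ge j-i-1$ and $\psi_N(\bm y)\ge1/4-\eta(j-i)$. By \eqref{sandwich},
\begin{align}\label{ramp}
S_N(\bm y)+\eta B(\bm y)\ge\frac14-\frac{5\eta}4\ge\frac18.
\end{align}
This proves (iv).
\end{proof}

The next lemma embeds $\R^N$ in a large space so that its coordinates are hard to guess. Put $K:=3\sqrt{p'}$.

\begin{lem}\label{lem:5}
Let $\delta>0$. For all sufficiently large $d$, there is a random $N\times d$ matrix $A$ with independent rows $\bm a_i$ that has the following properties.
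\begin{enumerate}
\item[(i)] $\E\ip{\bm a_i}{\bm x}^2\le\delta\|\bm x\|_p^2$ for all $i$ and $\bm x$.
\item[(ii)] With probability at least $3/4$, we have $\|A\|_{p\to s}\le K$, and there is $\bm u_0$ with $\|\bm u_0\|_p\le2N^{1/s}$ and $\|A\bm u_0-\bm1\|_\infty\le\eta/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m$ be large. We take $\bm a_i:=m^{-1/p'}\bm\epsilon^{(i)}$ and $\bm u_0:=m^{-1/p}\sum_i\bm\epsilon^{(i)}$. Here each $\bm\epsilon^{(i)}$ has independent random signs in $m$ fixed coordinates and zeros elsewhere.

For $p\ge2$, let the $N$ supports be disjoint. H\"older's inequality gives $\|A\bm x\|_p\le\|\bm x\|_p$ and $\E\ip{\bm a_i}{\bm x}^2\le\|\bm x\|_p^2/m$. Furthermore, $A\bm u_0=\bm1$ and $\|\bm u_0\|_p=N^{1/p}$. For $p=\infty$, we also use $\|\cdot\|_s\le3\|\cdot\|_\infty$ on $\R^N$.

For $p<2$, let the supports coincide. Then $\E\ip{\bm a_i}{\bm x}^2\le m^{-2/p'}\|\bm x\|_p^2$. As $m\to\infty$, the law of large numbers gives, in probability,
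\[
A\bm u_0\to\bm1,\qquad\|\bm u_0\|_p\le m^{-1/2}\Bigl\|\sum_i\bm\epsilon^{(i)}\Bigr\|_2\to\sqrt N.
\]
With probability tending to one, each of the $2^N$ sign patterns occurs in at most $2m/2^N$ columns. On that event, Khintchine's inequality gives, for every $\bm v\in\R^N$,
\[
\|A^\top\bm v\|_{p'}\le\Bigl(2\,\E\Bigl|\sum_i\epsilon_iv_i\Bigr|^{p'}\Bigr)^{1/p'}\le K\|\bm v\|_2.
\]
Since $s=2$, duality yields $\|A\|_{p\to s}\le K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Since $\min\{\Delta,a+a'\}\le\min\{\Delta,a\}+\min\{\Delta,a'\}$ for $a,a'\ge0$, we may treat the terms in $\Gamma$ and $\sigma$ separately.

{\em Step 1: the instance for the term in $\Gamma$.} Set
\[
\lambda:=\min\Bigl\{\frac R{2N^{1/s}},\,Nr\Bigr\},\qquad
\eta:=\frac r{96\lambda},\qquad
\kappa:=\frac\Gamma{1600sK^2}.
\]
Lemma \ref{lem:1} gives $r\le2\sqrt2R/\sqrt N$. Hence $r/\lambda\le6$ and $\eta\le1/16$. Let $f(\bm x):=\kappa\lambda F(A\bm x/\lambda)$, with an exact oracle. We check (A2) and (A3) when $A$ satisfies Lemma \ref{lem:5}(ii).

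By Lemma \ref{lem:4}(i),
\[
f(\bm0)-\min_Xf\le\kappa(\lambda+Nr/192)\le4\kappa nr\le\Delta.
\]
Let $\bm x,\bm x'\in X$ and $t:=\|\bm x-\bm x'\|_p\le D=2R$. By Lemma \ref{lem:4}(ii),
\[
\|\nabla f(\bm x)-\nabla f(\bm x')\|_{p'}
\le\kappa K\min\Bigl\{4,\frac{1536sKt}r\Bigr\}
+\kappa K\eta N\min\Bigl\{1,\frac{8Kt}{N^{2/s}\lambda}\Bigr\}.
\]
The first term is at most $0.96\,\Gamma\min\{1,t/r\}\le0.96\,\omega(t)$, by \eqref{concave}. If $\lambda=Nr$, then $\eta N=1/96$, and the second term is at most $\kappa K^2\min\{1,t/r\}\le0.01\,\omega(t)$. If $\lambda=R/(2N^{1/s})$, the second term is at most
\[
\frac{\kappa K^2rNt}{3R^2}\le\frac1{1600s}\cdot\frac{8\Delta t}{3D^2}
\le0.01\,\frac{\omega(D)t}D\le0.01\,\omega(t).
\]
Thus (A2) holds in both cases.

{\em Step 2: the last coordinate stays hidden.} Regard the output as query number $N$. Consider an auxiliary run in which query $k$ is answered with the value and gradient of $\kappa\lambda F_k(A\,\cdot/\lambda)$. This function depends only on $\bm a_1,\ldots,\bm a_k$. The $k$th auxiliary query $\tilde{\bm x}_k$ is therefore independent of $\bm a_k,\ldots,\bm a_N$.

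For small enough $\delta$, Lemma \ref{lem:5}(i), Chebyshev's inequality, and a union bound show that
\begin{align}\label{hidden}
|\ip{\bm a_j}{\tilde{\bm x}_k}|\le\lambda\eta/4\qquad(1\le k\le j\le N)
\end{align}
with probability at least $3/4$. On this event, Lemma \ref{lem:4}(iii) and induction on $k$ show that the true run with the same seed coincides with the auxiliary run. In particular, $(A\hat{\bm x}/\lambda)_N<1/4$.

The event \eqref{hidden} and the event in Lemma \ref{lem:5}(ii) occur together with probability at least $1/2$. We can thus fix a matrix $A$ satisfying Lemma \ref{lem:5}(ii) for which \eqref{hidden} has probability at least $1/2$ over the seed. Let $\bm u:=\lambda\bm u_0\in X$. Lemma \ref{lem:4}(iv) with $\bm y^\star=A\bm u_0$ shows that $\ip{\hat{\bm x}-\bm u}{\nabla f(\hat{\bm x})}$ is always nonnegative, and that it is at least $\kappa\lambda/32$ on \eqref{hidden}. Hence
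\[
V(\hat{\bm x})\ge\frac{\kappa\lambda}{64}\ge\frac c\Lambda\min\{\Delta,R\Gamma n^{-1/q}\}.
\]

{\em Step 3: the term in $\sigma$.} Assume $\sigma>0$. Let $\varepsilon:=\min\{\Delta,R\sigma n^{-1/q}\}$ and $\sigma_0:=\varepsilon n^{1/q}/R\le\sigma$. We use linear functions. They satisfy (A2), and for them $V(\hat{\bm x})=\E f(\hat{\bm x})-\min_Xf$.

For $p\ge2$, draw signs $\epsilon_1,\ldots,\epsilon_{2n}$. Let the oracle return $-\frac{\sigma_0}2\epsilon_I\bm e_I$, where $I$ is uniform on $\{1,\ldots,2n\}$ and $\bm e_i$ is the $i$th basis vector. This oracle satisfies (C1)--(C3) for $f(\bm x)=-\frac{\sigma_0}{4n}\sum_{i\le2n}\epsilon_ix_i$. The initial gap is $\frac{\sigma_0R}{4n}(2n)^{1/p'}\le\Delta$. The method sees at most $n$ of the signs, and the others have conditional mean zero. Averaging over the signs gives $\E f(\hat{\bm x})\ge-\frac{\sigma_0R}{4n}n^{1/p'}$. Some choice of signs therefore has
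\[
V(\hat{\bm x})\ge(2^{1/p'}-1)\varepsilon/4\ge\varepsilon/10.
\]

For $p<2$, take $f(\bm x)=\pm\sigma_0x_1/(2\sqrt n)$, whose initial gap is $\varepsilon/2$. Add Gaussian noise of variance $\sigma_0^2$ to the first coordinate of the gradient. The two laws of the $n$ answers have relative entropy $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expectations of $\hat x_1\in[-R,R]$ thus differ by at most $R$. The average of the two values of $V(\hat{\bm x})$ is then at least $\varepsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Take $\eta:=1/16$. Let $J$ be the gradient of the smoothing \eqref{env} of $\|\cdot\|_s$ with $\mu=1$. Explicitly, $J(\bm v)=\min\{1,\|\bm v\|_s\}\nabla\|\bm v\|_s$, with $J(\bm0)=\bm0$. The map $J$ is $s$-Lipschitz from $\ell_s$ to $\ell_{s'}$. It preserves the sign of each coordinate, and $\|J(\bm v)\|_{s'}=\min\{1,\|\bm v\|_s\}$. Define
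\[
U_k(\bm y):=\nabla S_k(\bm y)-J\bigl(b(y_1),\ldots,b(y_k),0,\ldots,0\bigr),\qquad U:=U_N.
\]
The field $U$ is bounded by $3$ in $\ell_{s'}$ and is $264s$-Lipschitz. The field $U_k$ depends only on the first $k$ coordinates and is supported on them. Under the hypothesis of Lemma \ref{lem:4}(iii), $U(\bm y)=U_k(\bm y)$.

Let $\bm y^\star$ be as in Lemma \ref{lem:4}(iv). By \eqref{convexpart} and $\|J(\bm v)\|_1\ge\|J(\bm v)\|_{s'}$,
\[
\ip{\bm y-\bm y^\star}{U(\bm y)}\ge S_N(\bm y)+\tfrac14\min\{1,B(\bm y)\}\ge0.
\]
If $y_N<1/4$, this is at least $1/8$. That is clear when $B(\bm y)\ge1$, and it follows from \eqref{ramp} when $B(\bm y)=0$.

Now set
\[
\lambda:=\frac R{2N^{1/s}},\qquad\kappa:=\frac{\omega(\lambda)}{264sK^2},\qquad W(\bm x):=\kappa A^\top U(A\bm x/\lambda).
\]
If $A$ satisfies Lemma \ref{lem:5}(ii), then $W$ changes by at most $\omega(\lambda)\min\{1,t/\lambda\}\le\omega(t)$ over a distance $t$. Repeat Step 2 above, with the auxiliary answers $\kappa A^\top U_k(A\tilde{\bm x}_k/\lambda)$. This gives a matrix $A$ and a point $\bm u\in X$ with
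\[
\E\ip{\hat{\bm x}-\bm u}{W(\hat{\bm x})}\ge\kappa\lambda/16.
\]
The theorem follows from $\lambda\ge Rn^{-1/q}/6$ and \eqref{concave}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{alacaoglu} A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher, A new regret analysis for Adam-type algorithms, arXiv:2003.09729.
\bibitem{bcl} K. Ball, E. Carlen, and E. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994).
\bibitem{cdhs} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points II: First-order methods, arXiv:1711.00841.
\bibitem{defazio} A. Defazio et al., The road less scheduled, NeurIPS, 2024.
\bibitem{dg} J. Diakonikolas and C. Guzm\'an, Lower bounds for parallel and randomized convex optimization, J. Mach. Learn. Res. 21 (2020).
\bibitem{even} M. Even et al., A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip, NeurIPS, 2021.
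\bibitem{gh} E. Gbaguidi and J. Hermant, Accelerated stochastic zeroth-order quasar-convex optimization, arXiv:2607.19965.
\bibitem{gn} C. Guzm\'an and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015).
\bibitem{hss} O. Hinder, A. Sidford, and N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, COLT, 2020.
\bibitem{iiduka} H. Iiduka, Appropriate learning rates of adaptive learning rate optimization algorithms for training deep neural networks, arXiv:2002.09647.
\bibitem{adam} D. Kingma and J. Ba, Adam: A method for stochastic optimization, ICLR, 2015.
\bibitem{lj} S. Lacoste-Julien, Convergence rate of Frank--Wolfe for non-convex objectives, arXiv:1607.00345.
\bibitem{llk} C. Lezane, S. Langer, and W. Koolen, Accelerated mirror descent for non-Euclidean star-convex functions, arXiv:2405.18976.
\bibitem{mr} D. Mart\'inez-Rubio, Smooth quasar-convex optimization with constraints, arXiv:2510.01943.
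\bibitem{nem04} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004).
\bibitem{nor} A. Nemirovski, S. Onn, and U. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010).
\bibitem{ny} A. Nemirovski and D. Yudin, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{nesterov} Y. Nesterov, Primal-dual subgradient methods for convex problems, Math. Program. 120 (2009).
\bibitem{pisier} G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975).
\bibitem{rst} A. Rakhlin, K. Sridharan, and A. Tewari, Online learning via sequential complexities, J. Mach. Learn. Res. 16 (2015).
\bibitem{reddi} S. Reddi, S. Kale, and S. Kumar, On the convergence of Adam and beyond, ICLR, 2018.
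\bibitem{sst} N. Srebro, K. Sridharan, and A. Tewari, On the universality of online mirror descent, NeurIPS, 2011.
\bibitem{ww} J.-K. Wang and A. Wibisono, Continuized acceleration for quasar convex functions in non-convex optimization, arXiv:2302.07851.
\bibitem{evi} B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm, Expected variational inequalities, arXiv:2502.18605.
\bibitem{zc} Q. Zhang and A. Cutkosky, Random scaling and momentum for non-smooth non-convex optimization, ICML, 2024.
\end{thebibliography}

\end{document}
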